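# The Price of Logical Equivariance in Denoising Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

Renaming variables or reordering premises leaves the answer to a logic problem unchanged. Can the reasoning that reaches the answer be unchanged too? We measure *trajectory leakage*, the information about the presentation that remains in a denoising trajectory after the transformation is undone. For constant-depth Boolean denoisers, which include constant-precision Transformers with any positional encoding, we classify all finite constraint languages. Those solvable by local deduction need no leakage. Every other language, including polynomial-time ones such as XOR-SAT, needs $N/\mathrm{polylog}\,N$ bits on instances of size $N$. This bound is unconditional, holds for any number of steps, and is optimal up to logarithmic factors. For log-precision softmax denoisers, we construct a polynomial-time task on which any process with little leakage collapses to one parallel round of denoiser calls. Unless $\mathsf{NC}^1$ has quasi-polynomial constant-depth threshold circuits, this task can be solved step by step, but only along trajectories that depend on the presentation or on sampling noise.

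## 1. Introduction

A logic problem can be written down in many equivalent ways, and language models are sensitive to the choice (Chen et al., 2024). Hong et al. (2026) formalize the desired stability as logical equivariance (LE) and test it in diffusion language models (dLLMs). They find that rotating a Sudoku board changes both the accuracy of a dLLM and the order in which it fills cells. They prove that row-major attention does not enforce the symmetry. As remedies, they test view augmentation combined with supervision on deduction trajectories, and suggest equivariance losses and new positional mechanisms.

This leaves a basic question open. Is presentation-dependent reasoning a defect that a better design would remove, or does a solver need it? A dLLM can write all deductions of one round at once, so it has no evident reason to follow the order of its prompt. Its denoiser may also use positions freely inside a forward pass and still write an equivariant result. Lower bounds for symmetric architectures therefore do not answer the question.

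We prove that a solver can need it, and for constraint satisfaction we determine when and how much. We make no symmetry assumption on the network and place no bound on the number of steps. Anything written equivariantly is free. We charge only for the part of the trajectory that varies between equivalent presentations.

The paper makes three contributions:

- We prove a dichotomy for constant-depth Boolean denoisers. The optimal leakage of a constraint language is zero if it has bounded width and $N^{1\pm o(1)}$ otherwise (Theorem 4.1).
- We show that, outside bounded width, such a denoiser cannot follow any deterministic equivariant teacher, however finely the teacher divides its reasoning (Corollary 4.2).
- We give a task on which leakage controls the value of extra steps for arbitrary denoisers. This extends the obstruction, conditionally, to log-precision softmax Transformers (Theorem 4.3 and Corollary 4.4).

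## 2. Related Work

**Presentation Bias.** Hong et al. (2026) define view leakage for outputs and track view information through the denoising chain. Their accounting forces a view-dependent step when the output leaks. Our bounds apply even when the output is correct in every view and so leaks nothing. Tao (2026) reports a related correlation for hidden states: more accurate models separate rule orderings more sharply.

**Symmetric Computation.** Lower bounds are known for circuits whose gates are permuted by the symmetry group (Anderson & Dawar, 2017; Rossman, 2019a; Dawar & Wilsenach, 2020) and for invariant neural architectures (Bhattacharyya, 2026). They assume exact symmetry of the entire computation. We constrain only the visible trajectory, on two orbits, and tolerate a nearly linear amount of asymmetry. Our hard constraint instances use the lifting of Cai et al. (1992) and Atserias et al. (2009).

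**Reasoning Steps.** Constant-precision and log-precision Transformers of constant depth lie in $\mathsf{AC}^0$ and $\mathsf{TC}^0$, respectively (Li et al., 2024; Merrill & Sabharwal, 2023). Intermediate tokens let them simulate sequential computation (Li et al., 2024; Svete & Sabharwal, 2025). Lower bounds on chain-of-thought length (Amiri et al., 2025; Barceló et al., 2025) charge for every token. The closest circuit bounds, for compression games (Chattopadhyay & Santhanam, 2012; Oliveira & Santhanam, 2015), charge for every bit sent. A chain of $r$ tokens from a vocabulary $\Sigma$ leaks at most $r\log|\Sigma|$ bits, while an arbitrarily long chain can leak nothing. A leakage bound therefore implies a length bound, but not conversely.

**Borrowed Tools.** Theorem 4.1 uses the halving algorithm (Littlestone, 1988), switching lemmas, and the bounded-width theorem of Barto & Kozik (2014). Theorem 4.3 uses polynomial secret sharing (Shamir, 1979; Ben-Or et al., 1988), register programs in the style of Ben-Or & Cleve (1992), and the randomization of Kilian (1988).

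## 3. Trajectory Equivariance

### 3.1. Denoising Processes Over a Finite Group

Let a finite group $G$ act on prompts and preserve their correct answer $y^\star(x)\in\{0,1\}$. A *canvas* is a finite set $U$ of Boolean cells. Typically a cell records that a given position holds a given token, so the all-zero canvas is fully masked. The group permutes $U$, for example by moving positions and renaming tokens. It fixes an answer cell $u^\star$. We write $(gZ)(u)=Z(g^{-1}u)$.

A *denoising process* draws a seed $\omega$, independent of the prompt, and runs

$$Z_0=0,\qquad Z_t=F_{t,\omega}(x,Z_{t-1}),\qquad t=1,\dots,T. \tag{1}$$

Its answer is $Z_T(u^\star)$. The process is *masked* if cells never switch off. Our lower bounds do not assume this, so they also cover remasking, uniform-state diffusion, and autoregressive chain of thought. The number $T$ is arbitrary, and every step may use a different denoiser.

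In an *$(S,D)$-process*, $|U|\le S$ and every $F_{t,\omega}$ is an unbounded fan-in AND/OR circuit, with negations, of depth at most $D$ and with at most $S$ wires. A *threshold $(S,D)$-process* may also use majority gates. With $S$ polynomial and $D$ constant, the first class contains constant-precision Transformers with random-order or confidence-threshold unmasking. The second contains log-precision softmax Transformers with top-$k$ unmasking. Positional encodings are unrestricted in both.

### 3.2. Trajectory Leakage

Fix a prompt $x$ and draw a uniform view $V\in G$. Let $Z=(Z_1,\dots,Z_T)$ be the trajectory on $Vx$, and let $Z^c=V^{-1}Z$ be its canonical form. Define

$$\mathrm{Succ}(x)=\Pr[Z_T(u^\star)=y^\star(x)],\qquad L(x)=I(V;Z^c\mid\omega)=H(Z^c\mid\omega). \tag{2}$$

Thus $L$ is the view leakage of Hong et al. (2026), applied to the whole trajectory with the seed held fixed. It vanishes exactly when $Z(gx)=gZ(x)$ for all $g$ and almost every seed. It satisfies

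$$L(x)\le\log|G|,\qquad L(x)\le I(V;Z^c)+H(Z^c\mid V). \tag{3}$$

The last two terms measure presentation dependence and sampling noise. For deterministic decoding the noise is zero, so a lower bound on $L$ bounds presentation dependence. For a sampler whose trajectory is equivariant in distribution the first term is zero, so the same bound applies to its noise.

## 4. Method and Main Results

### 4.1. Constraint Satisfaction: Zero or Nearly Linear Leakage

A *constraint language* $\Gamma$ is a finite set of relations on a finite domain. By convention it contains equality. An instance of size $N$ is a list of $N$ constraints on $N$ named variables, with each list entry encoded in its own block of bits. The answer is $1$ if the instance is unsatisfiable. The group $G=\mathrm{Sym}_N\times\mathrm{Sym}_N$ renames variables and reorders constraints.

The language has *bounded width* if a fixed finite set of deduction rules (a Datalog program) refutes exactly its unsatisfiable instances (Feder & Vardi, 1998). Horn-SAT and 2-SAT have bounded width. XOR-SAT, 3-SAT, and coloring with three or more colors do not.

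**Theorem 4.1** (Leakage dichotomy). *Let $\Gamma$ be a constraint language.*

*(a) If $\Gamma$ has bounded width, a deterministic masked $(N^{O(1)},O(1))$-process decides every instance $x$ of size $N$ in $N^{O(1)}$ steps, with $L(x)=0$.*

*(b) Otherwise, for all large $N$ and all $S\ge N$, there are a satisfiable instance $x_0$ and an unsatisfiable instance $x_1$ of size $N$ such that every $(S,D)$-process satisfies*

$$\mathrm{Succ}(x_0)+\mathrm{Succ}(x_1)-1\;\le\; C_{\Gamma,D}\,(\log S)^{D+6}\;\frac{L(x_0)+L(x_1)+1}{N}. \tag{4}$$

*This holds for every number of steps and every action of $G$ on the canvas.*

In case (b), success $2/3$ at polynomial size requires $\Omega(N/\log^{D+6}N)$ bits of leakage. Conversely, exhaustive search with one candidate per step is a correct constant-depth process, and it leaks $O(N\log N)$ bits by (3). The optimum is therefore $N^{1\pm o(1)}$.

The proof has two parts. We first show that a trajectory with small leakage has a low-entropy description in which each cell depends on few bits of the instance. We then show that a process with such descriptions rarely changes its answer when one bit is flipped, however long it runs.

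**Practical meaning.** In this model, equivariant reasoning solves exactly the constraint languages that local deduction solves. On every other language, any penalty that drives trajectory leakage below $N^{1-\varepsilon}$ also drives average accuracy on the hard pair to chance.

### 4.2. Why Finer Logical Supervision Does Not Help

The Logical Trajectory Supervision used by Hong et al. (2026) reveals, at each step, all cells implied by one wave of deduction. This rule is equivariant. When it stalls, a stronger solver takes over. One might hope to divide that solver's work into easy equivariant steps as well.

An *equivariant teacher* is any map $\mathcal O$ from prompts to trajectories that ends in the correct answer and satisfies $\mathcal O(gx)=g\,\mathcal O(x)$. It need not be efficiently computable.

**Corollary 4.2** (Equivariant teachers cannot be followed). *In the setting of Theorem 4.1(b), every equivariant teacher and every $(S,D)$-process satisfy*

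$$\frac12\sum_{b\in\{0,1\}}\Pr\big[Z(Vx_b)=\mathcal O(Vx_b)\big]\le\frac12+C_{\Gamma,D}\frac{(\log S)^{D+6}}{N}.$$

**Practical meaning.** Gaussian elimination gives XOR-SAT a polynomial-length trace whose steps all have constant depth. Its pivots depend on the presentation. By the corollary, every deterministic trace that a shallow denoiser can follow depends on the presentation too.

### 4.3. Softmax Denoisers: What Extra Steps Are Worth

Log-precision attention can count, so sensitivity arguments do not apply to it. We use a different task, *shared state tracking*, defined in Appendix A.4. A hidden state is updated $n$ times. Each update is given as a collection of lookup tables, and the next state is obtained by summing their outputs. A view renames the symbols in the tables and preserves the answer.

Let $\Omega$ be the set of symbols in the prompt. A canvas is *symbol-indexed* if it is a disjoint union of copies of sets $\Omega^j$, $j\ge0$, with renaming applied to each coordinate. The case $j=0$ gives ordinary scratch cells. Canonicalizing such a canvas means undoing the renaming.

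**Theorem 4.3** (Collapse of low-leakage reasoning). *For every $d\ge1$, shared state tracking has $n=3\cdot4^d$ updates, $N=2^{\Theta(d^2)}$ symbols, and two orbits $Gx_0,Gx_1$ with answers $0,1$. Moreover:*

*(a) A masked threshold $(N^{O(1)},O(1))$-process with a symbol-indexed canvas solves every view in $n+1$ steps, with leakage $O(n\log^2n)$.*

*(b) Consider a process with arbitrary denoisers and a symbol-indexed canvas of at most $S$ cells, where $N\le S\le2^n$. Suppose it has success at least $2/3$ and leakage at most $\ell\le n/20$ on both $x_0$ and $x_1$. Then every binary NAND formula of depth $d$ is computed by a constant-depth threshold circuit of size $2^{O(\ell)}S^{O(1)}$ that makes one parallel round of denoiser calls.*

The constants are absolute, and $T$ does not appear. Every $\mathsf{NC}^1$ function on $m$ bits has a NAND formula of depth $O(\log m)$, and then $N=2^{O(\log^2m)}$. Substituting threshold circuits for the calls gives the following.

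**Corollary 4.4** (Softmax denoisers). *Consider threshold $(N^{O(1)},O(1))$-processes with symbol-indexed canvases that solve shared state tracking with success at least $2/3$.*

*(a) Their leakage cannot be bounded by $(\log N)^{O(1)}$, unless $\mathsf{NC}^1$ has constant-depth threshold circuits of quasi-polynomial size.*

*(b) If some $\mathsf{NC}^1$ function needs threshold circuits of size $2^{m^{\Omega(1)}}$ at each constant depth, their leakage is $n^{\Omega(1)}$.*

**Practical meaning.** On this task, an equivariant trajectory of any length accomplishes no more than one parallel round of forward passes. The benefit of inference-time computation comes from the part of the trajectory that is not equivariant.

## 5. Limitations & Discussion

Our results are asymptotic worst-case statements, and we report no experiments. They concern groups that grow with the problem. Under $D_4$, leakage is at most three bits, so they do not explain the measured orbit gaps on $9\times9$ Sudoku. They assume that the canvas holds all state passed between steps, so any recurrent latent state must be counted as part of it.

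Corollary 4.4 uses a designed task with quasi-polynomially long prompts, a symbol-indexed canvas, and a complexity assumption. Removing the assumption would prove $\mathsf P\not\subseteq\mathsf{TC}^0$, because a one-step solver that writes only the answer leaks nothing. Classifying constraint languages for threshold denoisers remains open.

## 6. Conclusion

Equivariant answers and equivariant reasoning are different requirements. For constant-depth Boolean denoisers, a constraint language admits both exactly when it has bounded width. Otherwise, a solver must put a nearly linear amount of presentation information or noise into its trajectory. Under a complexity assumption, the conflict persists for softmax denoisers. LE remains a sound target for final answers, but a change of trajectory between views is not by itself a failure.

## A. Appendix: Proofs

Logarithms are in base two. We use the following observation twice.

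**Intersection principle.** If a subgroup of index $M$ in a finite group is an intersection of subgroups, then it is the intersection of at most $\log M$ of them. Indeed, each member of a minimal subfamily at least doubles the index.

### A.1. Low-entropy local descriptions force low sensitivity

Let $\mathrm{sens}(f,v)$ be the number of coordinates whose flip changes $f(v)$. We use the following switching lemma (Håstad, 2014; Rossman, 2019b; see also Harsha et al., 2023, Theorem 1.1). Suppose $f$ has an AND/OR circuit of size $S'$ and depth $D'$. Leave each variable free with probability $\gamma$ and fix the rest uniformly. Then the restricted function has decision-tree depth at least $j$ with probability at most $(\gamma\lambda_0)^j$, where $1\le\lambda_0=O_{D'}((\log S')^{D'-1})$.

**Lemma A.1** (Sensitivity tail). *For such an $f$, uniform $v$, and $\lambda=4\lambda_0$, we have $\mathbb E\,2^{\mathrm{sens}(f,v)/\lambda}\le2$.*

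*Proof.* Take $\gamma=1/\lambda$ and fix the non-free variables according to $v$. Let $R$ count the free coordinates that are sensitive at $v$. Then $R$ is at most the restricted decision-tree depth, so $\mathbb E\,2^R\le\sum_{j\ge0}2^j4^{-j}=2$. Also $\mathbb E[2^R\mid v]=(1+\gamma)^{\mathrm{sens}(f,v)}\ge2^{\gamma\,\mathrm{sens}(f,v)}$. □

Now consider a deterministic $(S,D)$-process with input $w\in\{0,1\}^n$, where $n\le S$ is even. Give each cell a *window* $I(u)\subseteq[n]$ with $|I(u)|\le2\log S$ and $I(u^\star)=\emptyset$. A *template* is a table of bits $\tau(t,u,\alpha)$, indexed by times, cells, and patterns $\alpha\in\{0,1\}^{I(u)}$. It *matches* $w$ if the trajectory on $w$ satisfies

$$Z_t(u)=\tau(t,u,w|_{I(u)})\qquad\text{for all }t,u.$$

**Lemma A.2** (Entropy bounds sensitivity). *Let $w^0$ be uniform among strings of weight $n/2$, and obtain $w^1$ by flipping a uniformly chosen zero. For $b\in\{0,1\}$, draw $\tau^b$ from a distribution that depends only on $w^b$. Suppose $\tau^b$ is always either a failure symbol $\perp$ or a template matching $w^b$. Then*

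$$\Pr\big[\tau^0,\tau^1\ne\perp\text{ and the answers on }w^0,w^1\text{ differ}\big]\le C_D(\log S)^{D+3}\,\frac{H(\tau^0)+H(\tau^1)+1}{n}.$$

*Proof.* Let $(w,\tau)$ be $(w^b,\tau^b)$ for a fair independent bit $b$. Let $\mu$ be the law of $\tau$, and put $h=H(\tau)\le1+\frac12(H(\tau^0)+H(\tau^1))$.

*Step 1: record the mistakes of a learner.* On an input $v$, scan the pairs $(t,u)$ in lexicographic order. Maintain a set of candidates, initially all templates. At $(t,u)$, predict $Z_t(u)$ by the $\mu$-weighted majority vote of the candidates at the entry $(t,u,v|_{I(u)})$, breaking ties toward $0$. After a correct prediction, change nothing. After a mistake, record $(t,u,v|_{I(u)})$ and discard the candidates that voted wrongly.

Let $m(v)$ be the list of records. The records made so far determine the candidate set. Each mistake at least halves its weight, and a matching template is never discarded. Hence $|m(w)|\le\log(1/\mu(\tau))$ when $\tau\ne\perp$. Put $M=m(w)$ in that case. Otherwise put $M=\perp$ and $|M|=0$. Then

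$$\mathbb E|M|\le h. \tag{5}$$

*Step 2: the times need not be encoded.* Given $\tau\neq\perp$, the list $M$ is determined by the cells and patterns $(u_j,\alpha_j)$ of its records. To see this, suppose the first $j-1$ records are known. Then $t_j$ is the least $t$ such that $(t,u_j)$ comes after the previous record and the current vote at $(t,u_j,\alpha_j)$ differs from $\tau(t,u_j,\alpha_j)$. An earlier such time would itself have produced a record.

Each pair $(u_j,\alpha_j)$ has at most $S^3$ values. A prefix code and (5) give

$$H(M)\le h+1+(3\log S+2)h. \tag{6}$$

*Step 3: test a list with a shallow circuit.* Fix a list $m$ that occurs for some input. For any $v$, define $P^m_t(v)(u)$ as follows. Take the candidates determined by the records of $m$ before $(t,u)$, and take their vote at $(t,u,v|_{I(u)})$. Negate it if $m$ has a record at $(t,u)$. Put $P^m_0=0$.

This bit depends only on $v|_{I(u)}$, so it has a DNF with at most $S^2$ terms. If $m(v)$ and $m$ agree before some pair, then $P^m(v)$ equals the true trajectory on $v$ before that pair.

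Let $C_m(v)$ be the conjunction, over the records $(t,u,\alpha)$ of $m$, of two tests:

- $v|_{I(u)}=\alpha$;
- $F_t(v,P^m_{t-1}(v))(u)$ differs from the prediction made at that record.

Then $C_{m(v)}(v)=1$. If $|m|\le n$, the circuit $C_m$ has size $S^{O(1)}$ and depth at most $D+3$. So Lemma A.1 applies to it with $\lambda=O_D((\log S)^{D+2})$.

Suppose $v$ and $v'$ receive different answers. Since $I(u^\star)=\emptyset$, the list determines the answer, so $m(v)\ne m(v')$. At the first pair $(t,u)$ where the lists differ, one of them, say $m(v)$, has a record that the other lacks. The lists agree earlier, so $P^{m(v)}_{t-1}(v')$ is the true canvas on $v'$. If $v'$ passed both tests for this record, the record would belong to $m(v')$. Therefore

$$C_{m(v)}(v')=0\quad\text{or}\quad C_{m(v')}(v)=0. \tag{7}$$

*Step 4: average.* Let $s=\mathrm{sens}(C_M,w)$ if $M\ne\perp$ and $|M|\le n$, and let $s=0$ otherwise. Given $(w^b,\tau^b)$, the flipped coordinate is uniform among at least $n/2$ coordinates. By (5), (7), and Markov's inequality, the probability in the lemma is at most $(2h+4\,\mathbb Es)/n$.

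Let $\nu$ be the law of $M$. Every string has $\Pr[w=v]\le(n+1)2^{-n}$. Lemma A.1 gives

$$\mathbb E\big[\nu(M)2^{s/\lambda}\big]\le1+\sum_{m:\,|m|\le n}\nu(m)\sum_v\Pr[w=v]\,2^{\mathrm{sens}(C_m,v)/\lambda}\le2n+3.$$

Jensen's inequality yields $\mathbb Es\le\lambda\,(H(M)+\log(2n+3))$. Together with (6), this proves the lemma. □

### A.2. The hard constraint instances

We use two published results.

**Bounded-width theorem** (Barto & Kozik, 2014; for this formulation see Barto et al., 2017; 2018). If $\Gamma$ does not have bounded width, it pp-constructs linear equations modulo some prime $p$. Explicitly, there are an integer $r$ and a gadget for each equation over $\mathbb Z_p$ in at most four variables. The gadget is a set of $\Gamma$-constraints on $r$ copies of each variable of the equation and on some fresh variables. A system is solvable if and only if the union of its gadgets is satisfiable. By padding, all gadgets have the same numbers of fresh variables and constraints.

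**Small-index theorem** (Dixon & Mortimer, 1996, Theorem 5.2B). Let $N>8$ and $1\le j\le N/4$. Every subgroup of $\mathrm{Sym}_N$ of index less than $\binom Nj$ contains all even permutations that fix some set of fewer than $j$ points pointwise.

We may assume $\log S\le\sqrt N$, since otherwise (4) and Corollary 4.2 are trivial. Put $k=2\lfloor\log S\rfloor$ and $K=k+1$. Call the variable names and list positions *symbols*.

The stabilizer of a cell has index at most $S$. Apply the small-index theorem to its intersection with each factor of $G$, with $j=\lfloor\log S\rfloor+1$. This gives each cell $u$ a *support* of at most $k$ symbols: any pair of even permutations that fixes these symbols fixes $u$. We give $u^\star$ the empty support.

**A linear system.** For $w\in\mathbb Z_p^n$, consider the following equations, for $i\in[n]$ and $j\in[K]$:

$$z_{i,j}-z_{i,j-1}-y_{i,j}+y_{i-1,j}=0,\qquad z_{i,0}=0,\qquad z_{i,K}=w_i,\qquad y_{0,j}=y_{n,j}=0. \tag{8}$$

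Eliminating $z$ leaves $w_i=\sum_j(y_{i,j}-y_{i-1,j})$. So the system is solvable exactly when $\sum_iw_i=0$.

**Lifting.** Replace each variable $v$ by $p$ variables $X_{v,c}$, $c\in\mathbb Z_p$. Replace each equation $\sum_v\epsilon_vv=\beta$ by the equations

$$\sum_v\epsilon_vX_{v,c_v}=\beta-\sum_v\epsilon_vc_v, \tag{9}$$

one for each tuple $c=(c_v)$ indexed by its variables. This preserves solvability. The equations with $c=0$ copy the original system, and any solution of that system lifts by $X_{v,c}=v-c$.

Replace each lifted equation by its gadget and take two disjoint copies of the result. Pad to size $N$ with new variables and with copies of the constraint $v=v$ on one new variable. Call this instance $x(w)$. Its size before padding is $O_\Gamma(nK)$, so we can take $n$ to be a multiple of $2p$ with $n=\Theta_\Gamma(N/\log S)$. Each list entry of $x(w)$ depends on at most one $w_i$.

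**Shifts.** Let $\mathcal A$ be the additive group of sequences $a=(a_0,\dots,a_n)$ with $a_i\in\mathbb Z_p^K$ and $a_0=a_n=0$. Write

$$\varphi_i(a)=\sum_ja_{i,j},\qquad(\partial a)_i=\varphi_i(a)-\varphi_{i-1}(a).$$

The image of $\partial$ consists of all vectors with sum zero. Assign the shift $a_v=a_{i,j}$ to $v=y_{i,j}$, and the shift $a_v=\sum_{j'\le j}(a_{i,j'}-a_{i-1,j'})$ to $v=z_{i,j}$.

Let $a$ send $X_{v,c}$ to $X_{v,c+a_v}$, and the lifted equation indexed by $(c_v)$ to the one indexed by $(c_v+a_v)$. Move gadget variables and list positions accordingly, in both copies, and fix the padding. This defines a homomorphism $\mathcal A\to G$. Because there are two copies, its image consists of pairs of even permutations.

By (9), the action replaces each original right-hand side $\beta$ by $\beta+\sum_v\epsilon_va_v$. In (8) this changes only the equations $z_{i,K}=w_i$. Hence

$$a\cdot x(w)=x(w+\partial a). \tag{10}$$

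**Windows.** Every symbol has an address $(i,j)\in[n]\times[K]$ such that $a$ fixes the symbol whenever $a_i=a_{i-1}$ and $a_{i,j}=0$. For symbols arising from $y_{i,j}$ with $i\ge1$, or from the four-variable equation with indices $i,j$, use $(i,j)$. For those arising from $z_{i,j}$ or its unary equation, use $(i,1)$. All remaining symbols are fixed by $\mathcal A$, so any address works.

Let $I(u)$ be the set of first coordinates of the addresses in the support of $u$. Since $K>k$, some $j(u)\in[K]$ is not the second coordinate of any of these addresses. With $e_j$ the unit vectors of $\mathbb Z_p^K$, it follows that

$$a\text{ fixes }u\quad\text{whenever}\quad a_i=a_{i-1}\in\mathbb Z_p\,e_{j(u)}\text{ for all }i\in I(u). \tag{11}$$

Finally, fix $\bar w^b\in\{0,1\}^n$ of weight $n/2+b$ and put $x_b=x(\bar w^b)$. Since $p$ divides $n/2$, the instance $x_0$ is satisfiable and $x_1$ is not.

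### A.3. From leakage to templates

Fix $g\in G$ and a seed $\omega$. For $w\in\{0,1\}^n$, define

$$Z'(w)=g^{-1}Z(g\,x(w)).$$

This is the trajectory of a deterministic $(S,D)$-process with input $w$, because each prompt bit is a constant or a literal.

Fix $b$ and draw $w^b$ as in Lemma A.2. Then draw $a\in\mathcal A$ uniformly subject to $\bar w^b+\partial a=w^b$, and put

$$\zeta=a^{-1}\cdot Z'(w^b).$$

By (10), $\zeta$ is the canonical trajectory of $x_b$ in the view $ga$.

**Lemma A.3** (Leakage bounds template entropy). *There is a template $\tau^b$, determined by $a$, that matches $w^b$ and satisfies $H(\tau^b)\le(1+2kK\log p)\,H(\zeta)$.*

*Proof.* Let $\mathcal A^\circ=\ker\partial$. It is the direct sum of the subgroups

$$\mathcal A_i=\{a:\ \varphi_i(a)=0,\ a_{i'}=0\text{ for }i'\ne i\},\qquad 1\le i<n.$$

Given $w^b$, the shift $a$ is uniform on a coset of $\mathcal A^\circ$. So the law of $\zeta$ is $\mathcal A^\circ$-invariant. Each value then has probability at most the reciprocal of its orbit size, which gives

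$$\mathbb E\log|\mathcal A^\circ\zeta|\le H(\zeta). \tag{12}$$

Let $J(\zeta)$ be the set of $i$ for which $\mathcal A_i$ does not fix $\zeta$. For each cell $u$, consider the restriction of $\zeta$, at all times, to the orbit $\mathcal Au$. Since $\mathcal A$ is abelian, a shift that fixes $u$ fixes this orbit pointwise. By (11), $\mathcal A_i$ therefore fixes the restriction unless $i\in I(u)$ or $i+1\in I(u)$. This excludes at most $2k$ indices.

The stabilizer of $\zeta$ in $\mathcal A^\circ$ is the intersection of the stabilizers of these restrictions. By the intersection principle,

$$|J(\zeta)|\le2k\log|\mathcal A^\circ\zeta|. \tag{13}$$

Put $\theta=(\zeta,(a_i)_{i\in J(\zeta)})$. Equations (12) and (13) give $H(\theta)\le(1+2kK\log p)H(\zeta)$.

It remains to show that $\theta$ determines a matching template. Take two outcomes $(a,w)$ and $(a',w')$ with the same $\theta$, and a cell $u$ with $w|_{I(u)}=w'|_{I(u)}$. Write

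$$a-a'=\delta^\circ+\delta^*,\qquad\delta^*_i=\varphi_i(a-a')\,e_{j(u)}.$$

The shift $\delta^\circ$ lies in $\mathcal A^\circ$ and vanishes on $J(\zeta)$, so it fixes $\zeta$. For $i\in I(u)$ we have $(\partial(a-a'))_i=w_i-w_i'=0$, so $\delta^*_i=\delta^*_{i-1}$. By (11), $\delta^*$ fixes $u$. Hence $Z'(w)=a\cdot\zeta$ and $Z'(w')=a'\cdot\zeta$ agree at $u$ at all times.

Thus $\theta$ and $w|_{I(u)}$ determine $Z'_t(w)(u)$. This defines $\tau^b$, with unused entries set to zero. □

*Proof of Theorem 4.1.* For (a), take a Datalog program for unsatisfiability. Use one cell for each ground derived atom, with the goal atom as the answer cell. Each step switches on every atom that follows by one rule application from the prompt and the canvas. This map has polynomial size and constant depth, and it commutes with $G$. It reaches its fixed point within $|U|$ steps.

For (b), fix $(g,\omega)$ and let $\zeta^0,\zeta^1$ be the variables $\zeta$ for $b=0,1$. Combine Lemmas A.2 and A.3, using $kK=O(\log^2S)$ and $n=\Omega(N/\log S)$. The answers on $g\,x(w^0)$ and $g\,x(w^1)$ differ with probability at most

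$$C_{\Gamma,D}(\log S)^{D+6}\,\frac{H(\zeta^0)+H(\zeta^1)+1}{N}.$$

Now average over $\omega$ and over an independent uniform $g\in G$. The view $ga$ is then uniform and independent of $\omega$. So the answers differ with probability at least $\mathrm{Succ}(x_0)+\mathrm{Succ}(x_1)-1$. Also $H(\zeta^b\mid g,\omega)\le H(\zeta^b\mid\omega)=L(x_b)$. This proves (4). □

*Proof of Corollary 4.2.* Fix $(g,\omega)$. The process follows the teacher in the view $ga$ exactly when $\zeta^b=\mathcal O(x_b)$. The group $\mathcal A^\circ$ fixes $x_b$, so it fixes $\mathcal O(x_b)$, and $J(\mathcal O(x_b))=\emptyset$. On this event, Lemma A.3 therefore always produces the same template. Replace $\tau^b$ by $\perp$ off the event, so that $H(\tau^b)\le1$.

If the process follows the teacher for both values of $b$, its two answers differ. Lemma A.2 bounds this probability by $O_D((\log S)^{D+3}/n)$. Average over $(g,\omega)$ and use $\Pr[E_0]+\Pr[E_1]\le1+\Pr[E_0\cap E_1]$. □

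### A.4. Shared state tracking

Put $n=3\cdot4^d$ and $\kappa=n^2$. Choose a prime $q$ with $\kappa2^{d+1}<q\le\kappa2^{d+2}$. The state space is $E=\mathbb F_q^{d+1}$, with coordinates $y_0,\dots,y_d$. Give $y_j$ the weight $W_j=2^{j+1}-1$, and write $\mathrm{wt}$ for weighted degree in $y$.

Call a polynomial map $h(z,y)=(y_j+f_j(z,y))_{j=0}^d$ *admissible* if every monomial $z^ey^m$ of $f_j$ satisfies

$$\mathrm{wt}(y^m)<W_j,\qquad e+\kappa\,\mathrm{wt}(y^m)\le\kappa W_j. \tag{14}$$

Then $f_j$ involves only $z,y_0,\dots,y_{j-1}$, so $h(z,\cdot)$ permutes $E$ for each $z$. Substituting $y_i+f_i$ for $y_i$ increases neither left-hand side in (14). Admissible maps are therefore closed under composition in $y$.

The maps $(z,y)\mapsto(z,h(z,y))$ thus form a permutation group $\mathcal H$ on $\Delta=\mathbb F_q^\times\times E$. It preserves each *sheet* $\{z\}\times E$. The degree in $z$ is less than $q-1$, so $\sum_{z\in\mathbb F_q}h(z,y)=0$. Hence

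$$\pi(h)(y):=-\sum_{z\ne0}h(z,y)=h(0,y) \tag{15}$$

defines a homomorphism $\pi:\mathcal H\to\mathrm{Sym}(E)$. Let $\Lambda=\ker\pi$.

**Lemma A.4** (Few sheets do not reveal the update). *For every $h\in\mathcal H$ and every set $\Sigma$ of at most $\kappa$ sheets, some element of $\Lambda$ agrees with $h$ on $\Sigma$.*

*Proof.* Identify sheets with their values of $z$, and put $c(z)=\prod_{s\in\Sigma}(1-z/s)$. The map $h'=(y_j+c(z)f_j(0,y))_j$ is admissible, since its added monomials have $e\le\kappa$ and weight at most $W_j-1$. It is the identity on $\Sigma$, and $\pi(h')=\pi(h)$. Take $hh'^{-1}$. □

**The task.** The symbol set $\Omega$ consists of disjoint copies $\Delta_i^{\rm in},\Delta_i^{\rm out}$ of $\Delta$, for $i\in[n]$. Thus $N=2n(q-1)q^{d+1}=2^{\Theta(d^2)}$. A prompt is a sequence $w\in\mathcal H^n$, where $w_i$ is written as the 0/1 table of a bijection $\Delta_i^{\rm in}\to\Delta_i^{\rm out}$. It is promised that $\pi(w_1)\cdots\pi(w_n)$ adds some $b\in\{0,1\}$ to $y_d$ and fixes the other coordinates. The answer is $b$. Let $X_b$ be the set of prompts with answer $b$, and choose any $x_b\in X_b$.

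An element $(l_i,r_i)_{i\in[n]}\in\mathcal H^{2n}$ renames $\Delta_i^{\rm out}$ by $l_i$ and $\Delta_i^{\rm in}$ by $r_i$. It sends $w_i$ to $l_iw_ir_i^{-1}$. The group of views is

$$G=\{(l_i,r_i)_i:\ \pi(l_1)=\pi(r_n)=1,\ \ \pi(r_i)=\pi(l_{i+1})\text{ for }i<n\}.$$

It preserves the answer. It is also transitive on each $X_b$. To send $w$ to $w'$, take $l_1=1$, $r_i=w_i'^{-1}l_iw_i$, and $l_{i+1}=r_i$. Equality of the two products gives $\pi(r_n)=1$.

**Lemma A.5** (Formulas embed in the task). *For every binary NAND formula $\Phi$ of depth $d$, there are prompts $w(\xi)\in X_{\Phi(\xi)}$ such that each $w_i(\xi)$ depends on at most one bit of $\xi$.*

*Proof.* We may take $\Phi$ to be a complete binary tree whose leaves are literals or constants. For each gate at height $j$, we construct a sequence of admissible maps, independent of $z$, whose net effect is to add the gate's value to $y_j$. A leaf needs one translation.

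Let $P,P'$ be the sequences for the children of a gate at height $j$, and let $\alpha,\alpha'$ be their values. Let $Q$ subtract $y_{j-1}^2/2$ from $y_j$. It is admissible because $2W_{j-1}<W_j$. Execute

$$Q,\ P,\ Q^{-1},\ P',\ Q,\ P^{-1},\ Q^{-1},\ P'^{-1}$$

in this order. This restores $y_{j-1}$. If its initial value is $s$, the change in $y_j$ is

$$-\tfrac12\big(s^2-(s+\alpha)^2+(s+\alpha+\alpha')^2-(s+\alpha')^2\big)=-\alpha\alpha'.$$

One more translation adds $1$ to $y_j$. The lengths satisfy $n_0=1$ and $n_j=4n_{j-1}+5$, so $n_d\le3\cdot4^d$. Pad with identities and list the maps in reverse order of execution. □

### A.5. The collapse to one round

All of $\mathcal H^{2n}$ acts on a symbol-indexed canvas. Let $l\in\mathcal H^n$ act diagonally, through $(l_i,l_i)_i$. We identify the sheets with the same value of $z$ across all copies of $\Delta$. Since $|U|\le2^n$, each cell involves at most $n$ symbols, and hence at most $n$ sheets.

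**Lemma A.6** (Small orbits coincide). *If a trajectory $\eta$ satisfies $|\Lambda^n\eta|\le2^{n-1}$, then $\mathcal H^n\eta=\Lambda^n\eta$.*

*Proof.* For each set of at most $n$ sheets, restrict $\eta$ to the cells whose symbols all lie on those sheets. The stabilizer of $\eta$ in $\Lambda^n$ is the intersection of the stabilizers of these restrictions. By the intersection principle, at most $n-1$ restrictions suffice. So there is a set $\Sigma_0$ of at most $n(n-1)$ sheets such that every element of $\Lambda^n$ that is trivial on $\Sigma_0$ fixes $\eta$.

Let $l\in\mathcal H^n$. By Lemma A.4, choose $\lambda\in\Lambda^n$ that agrees with $l$ on $\Sigma_0$. For any cell $u$, choose $\lambda'\in\Lambda^n$ that agrees with $l$ on $\Sigma_0$ and on the sheets of $u$. This involves at most $n^2=\kappa$ sheets.

Then $\lambda^{-1}\lambda'$ is trivial on $\Sigma_0$, so $\lambda'\eta=\lambda\eta$. Also $l\eta$ and $\lambda'\eta$ agree at $u$. Since $u$ was arbitrary, $l\eta=\lambda\eta$. □

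*Proof of Theorem 4.3.* For (a), start from the state $0$ and apply $\pi(w_n),\dots,\pi(w_1)$, writing each new state in fresh scratch cells. By (15), a step consists of table lookups and a sum modulo $q$, so it lies in $\mathsf{TC}^0$. A last step copies coordinate $y_d$ to the answer cell. The canonical trajectory is determined by $n$ states, so its entropy is at most $n(d+1)\log q=O(n\log^2n)$.

For (b), put $B=\lfloor12\ell\rfloor+1$. Then $B\le n-1$.

*Step 1: a short list of trajectories.* For a prompt $w$, let $\rho(w)=(1,w_i)_i\in\mathcal H^{2n}$. This renaming can be read directly from the prompt. Fix $b$ and $\omega$, draw a uniform view $V=(l_i,r_i)_i$, and put

$$w=Vx_b,\qquad\eta=\rho(x_b)\,V^{-1}Z(w).$$

Let $\mu_b$ be the law of $\eta$. Its entropy, averaged over $\omega$, is $L(x_b)\le\ell$.

For $\lambda\in\Lambda^n$, the element $\rho(x_b)^{-1}\lambda\,\rho(x_b)$ lies in $G$ and fixes $x_b$. Multiplying $V$ on the right by this element preserves both $w$ and the law of $V$, and replaces $\eta$ by $\lambda^{-1}\eta$. Hence $\mu_b$ is $\Lambda^n$-invariant. The list

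$$\mathcal L_b=\{\eta:\mu_b(\eta)\ge2^{-B}\}$$

is therefore a $\Lambda^n$-invariant set of size at most $2^B$. By Lemma A.6, it is also $\mathcal H^n$-invariant.

Since $w_ir_i=l_i(x_b)_i$, we have $\rho(w)V=l\,\rho(x_b)$. Thus

$$\rho(w)Z(w)=l\eta,$$

and this trajectory lies in $\mathcal L_b$ whenever $\eta$ does. By Markov's inequality applied to $\log(1/\mu_b(\eta))$, this fails with probability at most $\ell/B\le1/12$ over $(V,\omega)$.

*Step 2: select from the list in one round.* For fixed $\omega$, hardwire $\mathcal L=\mathcal L_0\cup\mathcal L_1$. For distinct $\eta,\eta'\in\mathcal L$, let $t$ be the first step at which they differ. Say that $\eta$ *beats* $\eta'$ on $w$ if

$$F_{t,\omega}\big(w,\ \rho(w)^{-1}\eta_{t-1}\big)=\rho(w)^{-1}\eta_t,$$

where $\eta_0=0$. Each bit of a renamed canvas is a DNF of size $S^{O(1)}$ in the prompt. All these tests can therefore be performed with at most $2^{2B+2}$ parallel calls. Output $1$ if some member of $\mathcal L$ with answer $1$ beats all others.

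Suppose $\rho(w)Z(w)\in\mathcal L$. In every comparison involving this member, the denoiser receives the true canvas. So this member beats all others, and no other member beats it. The circuit then returns the answer of the process. It is therefore correct with probability at least $2/3-1/12=7/12$, over $\omega$ and uniform $w\in X_b$, for each $b$.

*Step 3: evaluate the formula.* Take $w(\xi)$ from Lemma A.5. By transitivity, $Vw(\xi)$ is uniform on $X_{\Phi(\xi)}$. So for every $\xi$, Step 2 applied to $Vw(\xi)$ returns $\Phi(\xi)$ with probability at least $7/12$ over $(V,\omega)$. For fixed $V$, each bit of this prompt depends on at most one bit of $\xi$.

The formula has at most $2^d$ variables. By Hoeffding's inequality and a union bound, some fixed collection of $O(2^d)$ pairs $(V,\omega)$ has a majority vote that is correct for every $\xi$. The resulting circuit has constant depth and size $2^{O(\ell)}S^{O(1)}$, and all its denoiser calls are made in parallel. □
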